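\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fl}{\underline{F}}
\newcommand{\Fu}{\overline{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Conformal Inference\\ Under Outcome-Dependent Reporting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction sets for all the units of a finite population that have not yet reported, when the reporting order depends on the unseen outcomes. The order is modelled as weighted sampling without replacement. The weights are fixed over time, unknown, and arbitrarily related to the outcomes. Given a bound $\Gamma>1$ on their ratio, we construct sets that, with high probability, cover a $1-\alpha$ fraction of the outstanding units at every stage of the count. Unlike the sets of sensitivity analysis, they can become exact, because the order itself reveals the selection bias. If the conformity scores are distinct and a non-vanishing fraction is outstanding, then the first $n$ of $N$ reports yield a uniformly asymptotically exact threshold if and only if $n=N^{1-o(1)}$. For $n=N^\beta$, the limiting minimax length of a confidence interval for a population share is constant between the exponents $\beta=2/3,4/5,6/7,\dots$, and our intervals attain it there. If the reporting times are exponential and observed, no bound $\Gamma$ is needed: one procedure is valid for all weights and, at any fixed time, attains the minimax exponent for every $\Gamma$. The worst-case rates are slow, and the exact rate from the order alone at a fixed reported fraction remains open.
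\end{abstract}

\section{Introduction}

Many data sets are revealed one unit at a time, and the units that arrive early differ from those that arrive late. Counties count their ballots at different speeds, and people answer surveys after different numbers of reminders. Decisions are often needed before the last unit is in, so one would like to know what the early units say about the rest.

Gibbs and Cand\`es \cite{GC21} met this problem when they applied adaptive conformal inference (ACI) to the election night model of \textit{The Washington Post} \cite{CB20}. Along any reporting order, ACI covers the county that is \emph{about to report} with the correct long-run frequency. A forecaster, however, publishes predictions for \emph{all} outstanding counties. Feedback on those predictions comes late and in a biased order. Delayed and batched responses are listed as an open problem in \cite{GC21}, and we take up the form that this problem has on election night.

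Some assumption is needed, since under an arbitrary order the reported units say nothing about the others. We assume that each unit has a fixed weight and reports next with probability proportional to that weight. Equal weights give exchangeability. We put no model on the weights, so they may depend on the outcome and on unobserved variables. The usual response to selection of this kind is to bound its strength by a constant $\Gamma$ and guard against the worst case \cite{AL13,JRC23}. The resulting gap does not shrink with the sample size.

We show that the gap can be closed using nothing but the order of the reports. Suppose that the weight ratio is at most a known $\Gamma>1$ and that $n$ of $N$ units have reported.
\begin{itemize}
\item Our sets are valid in finite samples, simultaneously over $n$ (Theorem \ref{thm:main}). For distinct scores and $n/N$ bounded away from one, they are asymptotically exact if $n=N^{1-o(1)}$. Otherwise no threshold rule is uniformly so (Corollary \ref{cor:iff}).
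\item For $n=N^\beta$, with $\beta\in(0,1)$ not of the form $2k/(2k+1)$, our confidence intervals for population shares have asymptotically minimax length (Theorem \ref{thm:steps}). Below $\beta=2/3$ this length is the sensitivity bound $(\Gamma-1)/(\Gamma+1)$. Above $2/3$ it is at most the square of that bound, and it tends to zero as $\beta\to1$.
\end{itemize}
Section \ref{sec:gamma} removes $\Gamma$. From the order alone, shares can still be estimated consistently in i.i.d.\ populations once a fixed fraction has reported. With observed exponential reporting times, finite-sample validity also survives.

\subsection{Conformal inference}

The population consists of fixed pairs $(X_i,Y_i)$, $1\le i\le N$, where $N\ge3$ is known. As in split conformal inference \cite{VGS05}, we fix a conformity score, such as $S(x,y)=|y-\hat\mu(x)|$, and write $S_i:=S(X_i,Y_i)$. A threshold $\hat q$ gives unit $i$ the prediction set $\{y:S(X_i,y)\le\hat q\}$.

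Let $I_1,\dots,I_N$ be the reporting order, and define
\[
F(x):=\frac1N\#\{i:S_i\le x\},\qquad A_x(j):=\#\{r\le j:S_{I_r}\le x\}.
\]
After $n<N$ reports, the fraction of outstanding units covered by the threshold $x$ is
\begin{equation}\label{eq:G}
G_n(x):=\frac{NF(x)-A_x(n)}{N-n}.
\end{equation}
Our goal is to have $G_n(\hat q)\ge1-\alpha$ with as little excess as possible. The only unknown in (\ref{eq:G}) is the population share $F(x)$. If the outcomes are bounded, a confidence band for $F$ with $S(x,y)=y$ also integrates to an interval for the final total.

Under a uniformly random order, an empirical quantile of the reported scores is a good choice of $\hat q$. Under a biased order, even perfect calibration for the next report is not enough. Suppose that covered units have $\Gamma$ times the weight of uncovered ones. Then a threshold that misses the next unit with probability $\alpha$ misses a fraction $\Gamma\alpha/(1-\alpha+\Gamma\alpha)$ of the outstanding units. For $\alpha=0.1$ and $\Gamma=3$ this fraction is $0.25$.

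\section{Adapting conformal inference to the reporting order}\label{sec:method}

We assume that, for some unknown weights $w_1,\dots,w_N>0$ and every outstanding unit $i$,
\begin{equation}\label{eq:model}
\PP(I_j=i\mid I_1,\dots,I_{j-1})=\frac{w_i}{\sum_{i'\notin\{I_1,\dots,I_{j-1}\}}w_{i'}}.
\end{equation}
This is known as successive sampling, or the Plackett--Luce model. It is the order obtained by sorting independent exponential times $\tau_i$ with rates $w_i$. Since we use only the order, it also describes reporting times with proportional hazards and an unknown baseline. Until Section \ref{sec:gamma} we assume that $\max_iw_i/\min_iw_i\le\Gamma$ for a known $\Gamma>1$. We rescale the weights to lie in $[1,\Gamma]$ and put $\kappa:=\Gamma-1$.

The method follows the composition of the incoming reports. Let $P$ be the law of a weight $W>0$ and a label $Z\in\{0,1\}$. Define $c_P(t):=1-\E[e^{-Wt}]$, and define the \emph{composition curve} $m_P$ by
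\[
m_P(c_P(t)):=\frac{\E[ZWe^{-Wt}]}{\E[We^{-Wt}]}.
\]
Thus $m_P(u)$ is the proportion of ones among the units that arrive when a fraction $u$ has reported. A change of variables gives
\begin{equation}\label{eq:H}
\int_0^{c_P(t)}m_P(u)\,du=\E[Z(1-e^{-Wt})],\qquad \int_0^1m_P(u)\,du=\E[Z].
\end{equation}
Let $\mathcal M_\Gamma$ be the set of curves $m_P$ with $W\in[1,\Gamma]$.

Fix $\delta\in(0,1/2)$ and let $\ell:=\log(4N^2/\delta)$. We keep every curve that agrees with the counts seen so far, and record the final share it implies:
\begin{equation}\label{eq:set}
\mathcal I_n(x):=\left\{\int_0^1m\ :\ m\in\mathcal M_\Gamma,\ \ \Big|A_x(j)-N\int_0^{j/N}m\Big|\le2\sqrt{j\ell}\ \text{ for all }j\le n\right\}.
\end{equation}
Curves that satisfy these constraints are called \emph{feasible}. Let $\Fl_n(x)$ and $\Fu_n(x)$ be the infimum and supremum of $\mathcal I_n(x)$, both set to zero if it is empty. Our threshold $\hat q_n$ is the smallest reported score $x$ such that
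\begin{equation}\label{eq:q}
N\Fl_n(x)-A_x(n)\ge(1-\alpha)(N-n),
\end{equation}
and is $+\infty$ if there is none.

\subsection{Variations on the method}

The class $\mathcal M_\Gamma$ is not parametrized linearly. Lemma \ref{lem:analytic} below places it inside a convex class of analytic functions. Using that class in (\ref{eq:set}) makes $\Fl_n$ and $\Fu_n$ the values of convex programs, and Theorem \ref{thm:main} holds with the same proof.

The score can be fitted on a fixed number of initial reports, because conditionally on them the remaining order again follows (\ref{eq:model}). The order within any fixed group of units also follows (\ref{eq:model}). The method can therefore be run within strata such as time zones, and $\Gamma$ then only has to bound the weight ratio within a stratum. Finally, if $b$ units are moved to arbitrary positions, each count changes by at most $b$. Adding $b$ to the tolerance in (\ref{eq:set}) then preserves validity.

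\section{Related Work}

ACI and its successors \cite{GC21,GC24,LRC26} control coverage of the next response, and El Halabi and Brandt \cite{EB26} treat a fixed feedback delay. Weighted conformal methods need a known or estimable likelihood ratio \cite{TBCR19}, or pay for the distance from exchangeability \cite{BCRT23}. For selection that depends on the outcome, the closest results are the bounds of Aronow and Lee \cite{AL13} for means and the robust conformal sets of Jin, Ren and Cand\`es \cite{JRC23} and Cauchois et al.\ \cite{CGAD24}. These do not assume (\ref{eq:model}) and do not use the order, and they remain conservative in the limit.

Extrapolating from early to late respondents is an old idea in survey research, used heuristically \cite{AO77} or through parametric response models \cite{Alho90}. The analysis of successive sampling through exponential clocks is classical \cite{Gor83}. Bickel, Nair and Wang \cite{BNW92} use the order for nonparametric inference when the weight is a known function of the observed value. Here the weights are never observed.

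Our tools come largely from the unseen species problem. The linear program in Section \ref{sec:times} is a version of that of Efron and Thisted \cite{ET76}, and one-sided bounds of this kind are developed in \cite{Chao84,ML07}. Extrapolation over a logarithmically longer horizon is due to Orlitsky, Suresh and Wu \cite{OSW16}. Chebyshev moment matching and complex-analytic bounds appear in \cite{WY19,PW19}, and the loss of accuracy in analytic continuation along a strip is studied in \cite{Tre20}. In the species problem the expected counts are linear in the unknown law of the weights. With the order alone this fails, because the clock depends on that law as well. Our main new ingredient, Lemma \ref{lem:analytic}, deals with this difficulty. The auxiliary polynomial in Theorem \ref{thm:sets} is a device borrowed from number theory (see, e.g., \cite{BP89}).

\section{Coverage guarantees}

\subsection{Finite-sample results}

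Throughout this section the order follows (\ref{eq:model}) with weights in $[1,\Gamma]$, and the population is arbitrary.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, for all $x$ and $n$, the curve of the empirical law of $(w_i,\mathbf 1\{S_i\le x\})$ is feasible. In particular, $F(x)\in\mathcal I_n(x)$.
\end{lemma}

\begin{proof}
Generate the order from the times $\tau_i$. For a set $B$ of units let $n_B(t):=\#\{i\in B:\tau_i\le t\}$. Let $t_j$ be the time at which the expected total number of reports is $j$, with $t_N=\infty$. Then $n_B(t_j)$ is a sum of independent indicators, with variance at most $j$. There are at most $2N$ non-empty sets of the form $\{i:S_i\le x\}$ or $\{i:S_i>x\}$. By Bernstein's inequality, with probability at least $1-4N^2e^{-\ell}=1-\delta$, all of them satisfy
\begin{equation}\label{eq:bern}
|n_B(t_j)-\E n_B(t_j)|\le\sqrt{2j\ell}+2\ell/3\qquad\text{for all }j.
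\end{equation}

Take $B=\{i:S_i\le x\}$. If at least $j$ units have reported by time $t_j$, then $A_x(j)\le n_B(t_j)$ and $j-A_x(j)\le n_{B^c}(t_j)$. Otherwise both inequalities are reversed. Since $\E n_B(t_j)+\E n_{B^c}(t_j)=j$, in either case $|A_x(j)-\E n_B(t_j)|$ is at most the right side of (\ref{eq:bern}). It is also at most $j$. Using the first bound when $\ell\le j/4$ and the second otherwise, it is at most $2\sqrt{j\ell}$. Finally, (\ref{eq:H}) gives $\E n_B(t_j)=N\int_0^{j/N}m_P$ for the empirical law $P$.
\end{proof}

The next lemma explains why the start of the count determines its end. Let
\[
\Sigma:=\{s\in\mathbb C:|\operatorname{Im}s|<\pi/(2\kappa)\}.
\]

\begin{lemma}\label{lem:analytic}
For every $m\in\mathcal M_\Gamma$, the function $s\mapsto m(1-e^{-s})$ extends analytically to $\Sigma$ and satisfies $|2m-1|\le1$ there.
\end{lemma}

\begin{proof}
Let $(W,Z)$ and $(W',Z')$ be independent draws from $P$. For $t\in\Sigma$,
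\[
R:=\operatorname{Re}\big(e^{-Wt}\,\overline{e^{-W't}}\big)=e^{-(W+W')\operatorname{Re}t}\cos\big((W-W')\operatorname{Im}t\big)>0.
\]
Hence $|\E e^{-Wt}|^2=\E R>0$. So $\psi(t):=-\log\E e^{-Wt}$ is analytic on $\Sigma$, and
\[
\operatorname{Re}\psi'(t)=\E[WR]/\E[R]\ge1.
\]
Integrating along segments gives $|\psi(t)-\psi(t')|\ge|t-t'|$, so $\psi$ is injective. By Rouch\'e's theorem, the image of a disc of radius $r<\pi/(2\kappa)$ about a real point $t$ contains the disc of radius $r$ about $\psi(t)$. As $\psi(\R)=\R$, the inverse $\psi^{-1}$ is defined and analytic on all of $\Sigma$.

Now let $a:=\E[ZWe^{-Wt}]$ and $b:=\E[(1-Z)We^{-Wt}]$. Then
\[
|a+b|^2=\E[WW'R]>0,\qquad\operatorname{Re}(a\bar b)=\E[Z(1-Z')WW'R]\ge0,
\]
so $|a-b|\le|a+b|$. Since $c_P=1-e^{-\psi}$, the required extension is $a/(a+b)$ evaluated at $t=\psi^{-1}(s)$.
\end{proof}

To state the main guarantee, write $\log_+:=\max\{\log,0\}$ and define
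\[
J(K):=\int_0^\infty\tanh^K(\kappa s/2)\,e^{-s}ds,\qquad
K_n:=\frac{\log_+\!\big(\sqrt{n/\ell}\,/40\big)}{1+\log\big(1+8N/(\kappa n)\big)},\qquad
\Omega_n:=\frac{5\sqrt{n\ell}}N+J(K_n).
\]
Since $\tanh(\kappa s/2)\le\exp(-2e^{-\kappa s})$, we have $J(K)\le\int_0^1e^{-2Kv^\kappa}dv=O(K^{-1/\kappa})$.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:model}) with weights in $[1,\Gamma]$. Then $\Fu_n(x)-\Fl_n(x)\le\Omega_n$ always. With probability at least $1-\delta$, simultaneously for all $1\le n<N$ and all $x$,
\[
\Fl_n(x)\le F(x)\le\Fu_n(x)\qquad\text{and}\qquad G_n(\hat q_n)\ge1-\alpha.
\]
If the scores are distinct, then on the same event
\[
G_n(\hat q_n)\le1-\alpha+\frac{N\Omega_n+1}{N-n}.
\]
\end{theorem}

\begin{proof}
Two feasible curves $m,\tilde m$ take values in $[0,1]$ and satisfy $|\int_0^{j/N}(m-\tilde m)|\le4\sqrt{n\ell}/N$ for $j\le n$. Hence
\begin{equation}\label{eq:close}
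\Big|\int_0^u(m-\tilde m)\Big|\le\frac{5\sqrt{n\ell}}N\qquad\text{for }0\le u\le n/N.
\end{equation}
By Lemma \ref{lem:analytic}, $g(s):=(m-\tilde m)(1-e^{-s})$ is analytic and bounded by one on $\Sigma$. Lemma \ref{lem:stab} in the Appendix then gives $|\int_0^1(m-\tilde m)|\le\Omega_n$.

On the event of Lemma \ref{lem:conc} we therefore have $\Fl_n\le F\le\Fu_n\le\Fl_n+\Omega_n$. The lower bound on coverage follows from (\ref{eq:G}) and (\ref{eq:q}).

For the upper bound, note that (\ref{eq:q}) fails at every real $x<\hat q_n$. Indeed, its left side is a right-continuous step function that changes only at reported scores. Below the smallest of them it takes the same value as below all $N$ scores, which is zero. So $G_n(x)<1-\alpha+N\Omega_n/(N-n)$ for $x<\hat q_n$. With distinct scores, $G_n$ jumps by at most $1/(N-n)$.
\end{proof}

Suppose that $\delta$ is fixed and a fixed fraction has reported. Then $K_n$ has order $\log N$, and $\Omega_n=O((\log N)^{-1/\kappa})$. The slow rate is caused by the last units to report. For any fixed $p'<1$, Lemmas \ref{lem:conc} and \ref{lem:stab} show that every feasible curve predicts $A_x(j)/N$ for all $j\le p'N$ with error $O(N^{-c})$, for some $c>0$.

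\subsection{How many reports are needed}

\subsubsection{Setting}

We now fix $\Gamma$, $\alpha$ and $\delta$, and let $N\to\infty$. A confidence set for $F(x)$, possibly randomized, is called \emph{valid} if it contains $F(x)$ with probability at least $1-\delta$ for every assignment of scores and of weights in $[1,\Gamma]$. Our lower bounds need validity only at the given $n$ and $x$.

\subsubsection{The minimax length early in the count}

Heuristically, $n$ noisy observations of $m$ on $[0,n/N]$ determine its $j$th derivative at zero with error about $(N/n)^j/\sqrt n$. Derivatives should therefore become available one at a time as $n$ grows. The ambiguity left by the first $k$ of them is
\[
\Delta_k:=\sup\left\{\int_0^1(m-\tilde m)\ :\ m,\tilde m\in\mathcal M_\Gamma,\ \ m^{(j)}(0)=\tilde m^{(j)}(0)\text{ for }0\le j<k\right\}.
\]
The next theorem shows that this is exactly the limiting minimax length. Let $T_k$ be the Chebyshev polynomial of degree $k$, and put
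\[
\rho:=\frac{\sqrt\Gamma+1}{\sqrt\Gamma-1},\qquad E_k:=\frac1{T_k\big(\frac{\Gamma+1}{\Gamma-1}\big)}=\frac2{\rho^k+\rho^{-k}}.
\]

\begin{theorem}\label{thm:steps}
Assume (\ref{eq:model}) with weights in $[1,\Gamma]$. Let $k\ge1$ and $n=\lfloor N^\beta\rfloor$, where $\frac{2k-2}{2k-1}<\beta<\frac{2k}{2k+1}$.
\begin{enumerate}
\item[(i)] Uniformly over the data and $x$, we have $\Fu_n(x)-\Fl_n(x)\le\Delta_k+o(1)$.
\item[(ii)] Every valid confidence interval has, on some population, length at least $\Delta_k-o(1)$ with probability at least $1-2\delta-o(1)$.
\item[(iii)] We have $\Delta_1=\frac{\Gamma-1}{\Gamma+1}$, $\Delta_2\le\Delta_1^2$, and $E_k\le\Delta_k\le J(k)$ for all $k$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:steps}. The value $\Delta_1$ is the length of the sensitivity interval $[\frac1{1+\Gamma},\frac\Gamma{1+\Gamma}]$ obtained when half of the reports are ones. So the order does not improve the worst case below $N^{2/3}$ reports, and strictly improves it above. For $\Gamma=2$ the length drops at that point from $1/3$ to a value between $1/17$ and $1/9$. Since $\Delta_k$ is positive and tends to zero, there are infinitely many further drops.

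For prediction sets we obtain a sharp criterion.

\begin{corollary}\label{cor:iff}
Assume (\ref{eq:model}), and let $n=n_N\ge1$ satisfy $\limsup n/N<1$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some threshold $\hat q$ computed from the first $n$ reports satisfies $G_n(\hat q)\to1-\alpha$ in probability, uniformly over populations with distinct scores and weights in $[1,\Gamma]$.
\item[(b)] $\log n/\log N\to1$.
\end{enumerate}
Under (b), one may take $\hat q=\hat q_n$ with $\delta=1/N$.
\end{corollary}

In particular, the selection bias can be removed even when the reported fraction tends to zero.

\subsubsection{A fixed fraction of the count}

When $n/N$ is fixed, the set $\mathcal I_n(x)$ is much smaller than our bound on its diameter suggests. Write $L_N:=\log N/\log\log N$.

\begin{theorem}\label{thm:sets}
Assume (\ref{eq:model}) with weights in $[1,\Gamma]$, and let $n=\lceil pN\rceil$ for a fixed $p\in(0,1)$. There are constants $c,C>0$ such that the following hold for large $N$.
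\begin{enumerate}
\item[(i)] The set $\mathcal I_n(x)$ always contains at most a fraction $\exp(-c\sqrt{L_N})$ of the possible shares $0,\frac1N,\dots,1$.
\item[(ii)] On some population, every valid confidence set contains in expectation at least a fraction $\exp(-CL_N)$ of them.
\end{enumerate}
\end{theorem}

The optimal size thus decays faster than every power of $\log N$ and more slowly than every power of $N$. Part (i) concerns the set itself, which we do not know to be an interval. The proof is in Section \ref{app:sets}.

\section{Impact of the bound $\Gamma$}\label{sec:gamma}

\subsection{Using the order alone}

Without a bound on the weights, the order still identifies the share, but it cannot certify it. We state this for binary labels $Z_i=\mathbf 1\{S_i\le x\}$.

\begin{proposition}\label{prop:free}
Assume (\ref{eq:model}) with arbitrary positive weights.
\begin{enumerate}
\item[(i)] Fix $p\in(0,1)$. There is an estimator based on the first $\lceil pN\rceil$ reports that converges in probability to $\E[Z]$ whenever the pairs $(w_i,Z_i)$ are i.i.d.\ from any fixed law on $(0,\infty)\times\{0,1\}$.
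\item[(ii)] Suppose an interval is valid for all positive weights. Then, on any data, it contains both $A_x(n)/N$ and $(A_x(n)+N-n)/N$ with probability at least $1-2\delta$.
\end{enumerate}
\end{proposition}

\subsection{Using reporting times}\label{sec:times}

Now suppose that the times $\tau_i$ are independent exponentials and are observed up to the current time $t$. The rates $w_i\ge0$ are arbitrary, and a unit with rate zero never reports.

For a finite measure $\nu\ge0$ on $[0,\infty)$, write $|\nu|$ for its mass and $c_\nu(s):=\int(1-e^{-ws})\,\nu(dw)$. Let $\varepsilon:=3\sqrt{\ell/N}$. For a set $B$ of units define
\[
V_t(B):=\inf\Big\{|\nu|\ :\ \sup_{s\le t}|c_\nu(s)-n_B(s)/N|\le\varepsilon\Big\},
\]
with $V_t(B):=0$ if no such $\nu$ exists. This is the smallest share that could have produced the arrivals from $B$. Such programs give only lower bounds. Because $N$ is known, however, a lower bound for the complement is an upper bound for $B$. We therefore set
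\[
\Fl(x):=V_t(\{i:S_i\le x\}),\qquad\Fu(x):=1-V_t(\{i:S_i>x\}),
\]
and define the threshold by (\ref{eq:q}), with $n$ the number of reports by time $t$.

\begin{theorem}\label{thm:times}
Assume independent exponential reporting times with arbitrary rates $w_i\ge0$. With probability at least $1-\delta$, for all $t>0$ and all $x$,
\[
F(x)-\omega_t\le\Fl(x)\le F(x)\le\Fu(x)\le F(x)+\omega_t,
\]
and the coverage bounds of Theorem \ref{thm:main} hold with $\omega_t$ in place of $\Omega_n$. Here $\omega_t$ is a deterministic number with the following properties.
\begin{enumerate}
\item[(i)] For every $r>1$, $\ \omega_t\le\frac1N\sum_ie^{-w_irt}+2\varepsilon^{2/(\pi r)}$.
\item[(ii)] If the rates take at most $d$ values, all at least $w_0>0$, then $\omega_t\le2\varepsilon\big(2+\frac{4d}{w_0t}\big)^{2d}$.
\item[(iii)] If the rates lie in $[w_0,\Gamma w_0]$ with $w_0>0$, then $\omega_t\le4\rho^{-2d}+2\varepsilon\big(2+\frac{4d}{w_0t}\big)^{2d}$ for every integer $d\ge1$.
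\end{enumerate}
\end{theorem}

The procedure is told none of $r$, $d$, $w_0$ and $\Gamma$. Taking $r=\sqrt{\log N}$ in (i) shows that $\omega_t\to0$ at any fixed time, provided the empirical law of the rates converges to a law with no atom at zero. By (ii), a fixed set of positive rates gives width $O(\sqrt{\log N/N})$. This includes exchangeable reporting. Part (iii) has the optimal exponent, even among methods that know $\Gamma$.

\begin{theorem}\label{thm:rate}
Fix $t>0$, $\Gamma>1$ and $\delta$, and consider exponential times with rates in $[1,\Gamma]$, observed up to time $t$. With probability at least $1-\delta$, the intervals above have length at most
\[
\exp\big\{-\big(\tfrac12\log\rho-o(1)\big)L_N\big\}.
\]
Every interval that is valid for these populations has, on one of them, length at least $\exp\{-(\frac12\log\rho+o(1))L_N\}$ with probability at least $1-2\delta-o(1)$.
\end{theorem}

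The results of this section are proved in Section \ref{app:gamma}.

\section{Discussion}

Under (\ref{eq:model}), selection on unobserved outcomes can be corrected and not only bounded. This conclusion depends on the weights being fixed, and we make no claim when relative reporting speeds change during the count. The guarantees hold at every $N$, but our explicit bound $\Omega_n$ is vacuous for a population of three thousand counties. We have not tested the methods on data.

We have also not found the exact rate from the order alone at a fixed reported fraction. For confidence sets, Theorem \ref{thm:sets} leaves a gap between $\sqrt{L_N}$ and $L_N$ in the exponent. For intervals and for excess coverage we prove only the upper bound $O((\log N)^{-1/\kappa})$. A related question is whether $\Delta_k$ decays geometrically, as its lower bound does. Finally, we do not know whether the optimal endpoints of Theorem \ref{thm:steps} can be computed efficiently.

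\begin{thebibliography}{99}\small
\bibitem{Alho90} J. M. Alho. Adjusting for nonresponse bias using logistic regression. \emph{Biometrika}, 1990.
\bibitem{AO77} J. S. Armstrong and T. S. Overton. Estimating nonresponse bias in mail surveys. \emph{J. Marketing Research}, 1977.
\bibitem{AL13} P. M. Aronow and D. K. K. Lee. Interval estimation of population means under unknown but bounded probabilities of sample selection. \emph{Biometrika}, 2013.
\bibitem{BCRT23} R. F. Barber, E. J. Cand\`es, A. Ramdas and R. J. Tibshirani. Conformal prediction beyond exchangeability. \emph{Ann. Statist.}, 2023.
\bibitem{BNW92} P. J. Bickel, V. N. Nair and P. C. C. Wang. Nonparametric inference under biased sampling from a finite population. \emph{Ann. Statist.}, 1992.
\bibitem{BP89} E. Bombieri and J. Pila. The number of integral points on arcs and ovals. \emph{Duke Math. J.}, 1989.
\bibitem{CGAD24} M. Cauchois, S. Gupta, A. Ali and J. C. Duchi. Robust validation: confident predictions even when distributions shift. \emph{JASA}, 2024.
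\bibitem{Chao84} A. Chao. Nonparametric estimation of the number of classes in a population. \emph{Scand. J. Statist.}, 1984.
\bibitem{CB20} J. Cherian and L. Bronner. How The Washington Post estimates outstanding votes for the 2020 presidential election. Technical report, 2020.
\bibitem{ET76} B. Efron and R. Thisted. Estimating the number of unseen species: how many words did Shakespeare know? \emph{Biometrika}, 1976.
\bibitem{EB26} L. El Halabi and A. Brandt. Adaptive conformal inference under delayed feedback: coverage guarantees and a delay-to-memory diagnostic. arXiv:2609.07251, 2026.
\bibitem{GC21} I. Gibbs and E. J. Cand\`es. Adaptive conformal inference under distribution shift. \emph{NeurIPS}, 2021.
\bibitem{GC24} I. Gibbs and E. J. Cand\`es. Conformal inference for online prediction with arbitrary distribution shifts. \emph{JMLR}, 2024.
\bibitem{Gor83} L. Gordon. Successive sampling in large finite populations. \emph{Ann. Statist.}, 1983.
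\bibitem{JRC23} Y. Jin, Z. Ren and E. J. Cand\`es. Sensitivity analysis of individual treatment effects: a robust conformal inference approach. \emph{PNAS}, 2023.
\bibitem{LRC26} J. Liang, Z. Ren and Y. Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.
\bibitem{ML07} C. X. Mao and B. G. Lindsay. Estimating the number of classes. \emph{Ann. Statist.}, 2007.
\bibitem{OSW16} A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. \emph{PNAS}, 2016.
\bibitem{PW19} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem{Ran95} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{TBCR19} R. J. Tibshirani, R. F. Barber, E. J. Cand\`es and A. Ramdas. Conformal prediction under covariate shift. \emph{NeurIPS}, 2019.
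\bibitem{Tre20} L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numer. Math.}, 2020.
\bibitem{VGS05} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{WY19} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 2019.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Extrapolation in the strip}

The function $\phi(s):=\tanh(\kappa s/2)$ maps $\Sigma$ conformally onto the unit disc.

\begin{lemma}\label{lem:stab}
Let $g$ be analytic on $\Sigma$ with $|g|\le1$, and let $D(s):=\int_0^sg(v)e^{-v}dv$. Let $p\in(0,1]$, and suppose that $|D(s)|\le\epsilon$ whenever $0\le1-e^{-s}\le p$. Then, for all $s\in[0,\infty]$,
\[
|D(s)|\le\epsilon+\int_0^s\phi(v)^Ke^{-v}dv,\qquad\text{where }K:=\frac{\log_+(p/(8\epsilon))}{1+\log(1+8/(\kappa p))}.
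\]
\end{lemma}

\begin{proof}
The case $K=0$ is trivial, so assume $K>0$. Define $\eta$ by $1-e^{-\eta}=p/2$. Then $\eta\ge p/2$, $e^\eta\le2$ and $1-e^{-2\eta}\le p$. Put
\[
h(s):=\frac2p\int_0^\eta g(s+v)e^{-v}dv=\frac{2e^s}p\big(D(s+\eta)-D(s)\big).
\]
The first expression shows that $|h|\le1$ on $\Sigma$. The second shows that $|h|\le8\epsilon/p$ on $[0,\eta]$.

Consider the potential $U(s):=-\eta^{-1}\int_0^\eta\log|\phi(s-v)|\,dv$. It is continuous on $\Sigma$ and harmonic off $[0,\eta]$. It tends to zero at the boundary of $\Sigma$ and at infinity. On the real line, $-\log|\phi(v)|$ is decreasing in $|v|$ and is at most $\log(1+2/(\kappa|v|))$. So, for $s\in[0,\eta]$,
\[
U(s)\le\frac2\eta\int_0^{\eta/2}\log\Big(1+\frac2{\kappa v}\Big)dv\le1+\log\Big(1+\frac4{\kappa\eta}\Big)\le1+\log\Big(1+\frac8{\kappa p}\Big).
\]
Thus $\log|h|+KU$ is subharmonic on $\Sigma\setminus[0,\eta]$, is bounded above, and has non-positive boundary values. By the maximum principle it is non-positive throughout $\Sigma$.

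For real $s\ge\eta$ we have $U(s)\ge-\log\phi(s)$, and therefore $|h(s)|\le\phi(s)^K$. Since $\phi$ is increasing,
\[
|D(s+\eta)-D(s)|=|h(s)|\int_s^{s+\eta}e^{-v}dv\le\int_s^{s+\eta}\phi(v)^Ke^{-v}dv.
\]
The claim holds on $[0,2\eta]$ by assumption, and follows for larger $s$ in steps of length $\eta$.
\end{proof}

\subsection{Tools for the lower bounds}

In all lower bounds the covariates are constant and the pairs $(w_i,Z_i)$ are drawn i.i.d.\ from a law $P$. Unless stated otherwise, $S_i=1-Z_i$ and the target is $F(0)=N^{-1}\sum_iZ_i$. With probability tending to one, this share is within $N^{-1/3}$ of $\E[Z]$. A bound that holds on average over such populations holds for at least one of them.

The variables $U_i:=c_P(\tau_i)$ are uniform, and $\PP(Z_i=1\mid U_i=u)=m_P(u)$ by (\ref{eq:H}). Let
\[
\mathcal D_b:=\{(i,U_i,Z_i):U_i\le b\}.
\]
If $\mathcal D_b$ has at least $n$ elements, it determines the first $n$ reports. Squared total variation is at most the squared Hellinger distance, which is subadditive over independent units. Hence the laws of $\mathcal D_b$ under two models with curves $m,\tilde m$ satisfy
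\begin{equation}\label{eq:tv}
\mathrm{TV}^2\le N\int_0^b(m-\tilde m)^2\Big(\frac1{m+\tilde m}+\frac1{2-m-\tilde m}\Big)du.
\end{equation}

We use the following \emph{two-point argument}. Suppose that the laws of the data under two models are at distance $o(1)$. Then, under either model, a valid interval comes within $N^{-1/3}$ of both values of $\E[Z]$ with probability at least $1-2\delta-o(1)$.

\begin{lemma}\label{lem:cheb}
For each $k\ge1$ there are laws $P_\zeta$, $\zeta\in[-1,1]$, with a common marginal for $W$ on $[1,\Gamma]$, such that $\E_\zeta[Z]=(1+\zeta E_k)/2$. Their curves $m_\zeta$ are affine in $\zeta$, with $m_0\equiv1/2$. Writing $c$ for their common clock, for all $t\ge0$,
\[
|m_\zeta(c(t))-1/2|\le\tfrac12\Gamma e^{\kappa t}(\kappa t)^k/k!.
\]
\end{lemma}

\begin{proof}
Transplant $T_k$ affinely from $[-1,1]$ to $[1,\Gamma]$. Let $v_0<\dots<v_k$ be its extreme points, and let $\lambda_0,\dots,\lambda_k$ be the Lagrange basis at these points. The numbers $\lambda_i(0)$ alternate in sign, as do the values $\pm1$ of the transplanted polynomial. Interpolating that polynomial at zero gives $\sum_i|\lambda_i(0)|=1/E_k$.

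The signed measure $\sigma:=E_k\sum_i\lambda_i(0)\delta_{v_i}$ therefore has total variation one. It satisfies $\int f\,d\sigma=E_kf(0)$ for every polynomial $f$ of degree at most $k$. Under $P_\zeta$, let $W\sim|\sigma|$ and
\[
\PP(Z=1\mid W=v_i)=\big(1+\zeta\operatorname{sign}\lambda_i(0)\big)/2.
\]
This gives the stated mean, and
\[
m_\zeta(c(t))=\frac12+\frac\zeta2\cdot\frac{\int we^{-(w-1)t}\,\sigma(dw)}{\int we^{-(w-1)t}\,|\sigma|(dw)}.
\]
The denominator is at least $e^{-\kappa t}$. In the numerator we may subtract from $e^{-(w-1)t}$ its Taylor polynomial of degree $k-1$ in $w-1$, since $\sigma$ annihilates $w,\dots,w^k$. What remains is at most $\Gamma(\kappa t)^k/k!$ in absolute value.
\end{proof}

Fix $t>0$ and $\gamma>0$, and take $k=\lceil(1+\gamma)L_N/2\rceil$, so that $k!=N^{(1+\gamma)/2+o(1)}$. With $b=c(t)$, Lemma \ref{lem:cheb} and (\ref{eq:tv}) give, uniformly in $\zeta$,
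\begin{equation}\label{eq:hard}
\sup_{u\le b}|m_\zeta(u)-1/2|=o(N^{-1/2}),\qquad\mathrm{TV}\big(\mathcal D_b\text{ under }P_\zeta,\ \mathcal D_b\text{ under }P_0\big)=o(1).
\end{equation}
On the other hand, $E_k\ge\rho^{-k}=N^{-o(1)}$.

\subsection{Proofs of Theorem \ref{thm:steps} and Corollary \ref{cor:iff}}\label{app:steps}

\begin{proof}[Proof of Theorem \ref{thm:steps}]
Put $p=n/N$. The condition on $\beta$ gives
\[
\sqrt{n\ell}/N=o(p^k)\qquad\text{and}\qquad Np^{2k+1}\to0.
\]

(i) Take any sequence of pairs $m_N,\tilde m_N$ that are feasible for the same data. Pass to a subsequence along which the underlying laws converge weakly. The curves then converge pointwise on $[0,1)$ to some $m,\tilde m\in\mathcal M_\Gamma$, and their integrals converge. By Lemma \ref{lem:analytic} they are analytic and uniformly bounded on a fixed complex disc about zero. So their derivatives at zero converge too, by Vitali's theorem.

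Let $\sum_{j=1}^kd_{N,j}u^j$ be the Taylor polynomial of $\int_0^u(m_N-\tilde m_N)$. The remainder is $O(p^{k+1})$ on $[0,p]$, so by (\ref{eq:close}) the polynomial is $o(p^k)$ there. All norms on polynomials of degree $k$ are equivalent. Hence $d_{N,j}p^j=o(p^k)$, and $d_{N,j}\to0$ for $j\le k$. The pair $m,\tilde m$ therefore satisfies the constraints in the definition of $\Delta_k$, which proves (i).

(iii) The curves $m_1$ and $m_{-1}$ of Lemma \ref{lem:cheb} give $\Delta_k\ge E_k$. For any pair in the definition of $\Delta_k$, the Schwarz lemma in the variable $\phi(s)$ gives $|(m-\tilde m)(1-e^{-s})|\le|\phi(s)|^k$. Integrating yields $\Delta_k\le J(k)$.

For the remaining claims, let the two models have shares $\theta>\tilde\theta$ and a common initial value $y=m(0)=\tilde m(0)$. Then $y\in(0,1)$, since otherwise $Z$ would be the same constant under both. We have
\[
\frac y{1-y}=\frac\theta{1-\theta}\cdot\frac{\E[W\mid Z=1]}{\E[W\mid Z=0]},
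\]
and likewise for the second model. So the odds of $\theta$ and $\tilde\theta$ differ by a factor of at most $\Gamma^2$. This forces $\theta-\tilde\theta\le(\Gamma-1)/(\Gamma+1)=E_1$, which identifies $\Delta_1$.

Next let $\xi_z:=\E[W^2\mid Z=z]/\E[W\mid Z=z]^2$. From $(W-1)(\Gamma-W)\ge0$ we get $1\le\xi_z\le\Lambda:=(\Gamma+1)^2/(4\Gamma)$. Differentiating the definition of $m$ gives
\[
\frac{m'(0)}{y(1-y)}=\xi_0\frac{1-y}{1-\theta}-\xi_1\frac y\theta.
\]
If both $\theta>\Lambda\tilde\theta$ and $1-\tilde\theta>\Lambda(1-\theta)$, this formula implies $m'(0)>\tilde m'(0)$. So when the slopes agree, one of these two inequalities fails. In either case $\theta-\tilde\theta\le1-1/\Lambda=\Delta_1^2$.

(ii) Take a pair in the definition of $\Delta_k$ whose difference of shares is positive and arbitrarily close to $\Delta_k$. As above, $m(0)\in(0,1)$. With $b=2p$, the right side of (\ref{eq:tv}) is $O(Np^{2k+1})=o(1)$. Moreover, $\mathcal D_b$ has at least $n$ elements with probability tending to one. The two-point argument completes the proof.
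\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Under (b) with $\delta=1/N$ we have $K_n\to\infty$, so Theorem \ref{thm:main} gives (a).

If (b) fails, then $n\le N^\beta$ along a subsequence, for some $\beta\in(0,1)$. Choose $k$ with $\beta<2k/(2k+1)$. By (\ref{eq:tv}) with $b=2N^{\beta-1}$, the laws of the first $n$ reports under the models $P_{\pm1}$ of Lemma \ref{lem:cheb} are at distance $o(1)$.

Let $a:=\min\{\alpha,1-\alpha\}$. Independently for each unit, keep its label with probability $2a$, set it to one with probability $1-\alpha-a$, and set it to zero otherwise. Draw the score uniformly from $(0,1)$ if the new label is one, and from $(1,2)$ if it is zero. The scores are almost surely distinct, and this randomization does not increase the distance between the laws of the data. Since $n/N\to0$, we have $G_n(1)\to1-\alpha\pm aE_k$ in probability under $P_{\pm1}$.

For any rule, either $\{\hat q\ge1\}$ under $P_1$ or $\{\hat q<1\}$ under $P_{-1}$ has probability at least $1/2-o(1)$. On that event, the coverage differs from $1-\alpha$ by at least $aE_k-o_{\PP}(1)$. So (a) fails.
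\end{proof}

\subsection{Proof of Theorem \ref{thm:sets}}\label{app:sets}

Below, $C$ denotes constants that depend only on $p$ and $\Gamma$. The norm of a polynomial is the sum of the absolute values of its coefficients. Lagrange interpolation gives the following fact. If a polynomial of degree at most $d$ is bounded by $M$ at $d+1$ points of $[0,1]$ that are at least $\eta$ apart, then
\begin{equation}\label{eq:lag}
\text{its norm is at most }(d+1)M(2/\eta)^d.
\end{equation}

\begin{proof}[Proof of (i)]
We show that all feasible curves nearly satisfy one polynomial equation until late in the count. That equation then leaves few possibilities for the final share.

Let $\epsilon:=5\sqrt{n\ell}/N$, and let $d$ be the largest integer with $d^{d^2+1}\epsilon\le1$. Then $d\sim\sqrt{L_N}$. Put $k:=d^2$ and $H_P(u):=\int_0^um_P$. For a real polynomial $Q(u,y)$ of norm one and degree at most $d$ in each variable, define
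\[
f_P(t):=Q\big(c_P(t),H_P(c_P(t))\big).
\]
By (\ref{eq:H}), both arguments are Laplace transforms of signed measures on $[0,\Gamma]$ with variation at most $2$. So $f_P$ is the Laplace transform of a signed measure on $[0,2d\Gamma]$ with variation at most $4^d$. Consequently, for $t\ge0$,
\begin{equation}\label{eq:deriv}
|f_P^{(k)}(t)|/k!\le4^d(2d\Gamma)^k/k!\le(C/d)^k.
\end{equation}

If no curve is feasible there is nothing to prove. Otherwise, fix a law $P^*$ with a feasible curve. Since $(d+1)^2>k$, we can choose $Q$ so that $f_{P^*}$ and its first $k-1$ derivatives vanish at zero. By Taylor's theorem, (\ref{eq:deriv}) and $c_{P^*}(t)\ge1-e^{-t}$, we get $|Q(u,H_{P^*}(u))|\le(C/d)^k$ for $u\in[0,p]$.

Let $P$ be any other law with a feasible curve. We have $|\partial_yQ|\le d$ on the unit square, $d\epsilon\le d^{-k}$, and $c_P(t)\le\Gamma t$. So (\ref{eq:close}) gives $|f_P|\le(C/d)^k$ on $[0,p/\Gamma]$. Interpolate $f_P$ at the $k$ points $ip/(\Gamma k)$, $1\le i\le k$. On $[0,t^*]$ with $t^*\ge1$, the absolute values of the Lagrange basis polynomials sum to at most
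\[
\frac{(2\Gamma kt^*/p)^{k-1}}{(k-1)!}\le(Ct^*)^k.
\]
The interpolation error is at most $(Ct^*/d)^k$ by (\ref{eq:deriv}). Hence $|f_P|\le(Ct^*/d)^k$ on $[0,t^*]$. Taking $t^*=c_0d$ for a small constant $c_0\le1$, we obtain
\begin{equation}\label{eq:small}
|Q(u,H_P(u))|\le e^{-3d^2}\qquad\text{for }0\le u\le1-e^{-t^*}.
\end{equation}

Write $Q(u,y)=\sum_jr_j(u)y^j$. Some $r_j$ has norm at least $1/(d+1)$. Apply (\ref{eq:lag}) to it at $d+1$ equally spaced points of $[1-2e^{-t^*},1-e^{-t^*}]$. This gives a point $u^*$ of that interval at which $Q(u^*,\cdot)$ has norm at least $(d+1)^{-2}(2de^{t^*})^{-d}$.

Suppose that $d+1$ elements of $\mathcal I_n(x)$ are pairwise more than $3e^{-t^*}$ apart. Since $0\le H_P(1)-H_P(u^*)\le2e^{-t^*}$, the corresponding values $H_P(u^*)$ are more than $e^{-t^*}$ apart. By (\ref{eq:lag}) and (\ref{eq:small}), the norm of $Q(u^*,\cdot)$ is at most $(d+1)e^{-3d^2}(2e^{t^*})^d$. The two bounds together give $1\le(d+1)^3(4d)^de^{-d^2}$, which is false for large $d$.

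Thus $\mathcal I_n(x)$ is covered by $d$ intervals of length $6e^{-c_0d}$. These contain at most $d(6Ne^{-c_0d}+1)$ multiples of $1/N$.
\end{proof}

\begin{proof}[Proof of (ii)]
Choose $t$ with $1-e^{-t}>p$, and use (\ref{eq:hard}) with $\gamma=1$. Let $M$ be the number of units absent from $\mathcal D_b$. With probability tending to one, $\mathcal D_b$ determines the data and $M\ge Ne^{-\Gamma t}/2$.

Given $\mathcal D_b$, the number of ones among the absent units is $\mathrm{Binomial}(M,\pi(\zeta))$, where $\pi(\zeta)=(1-b)^{-1}\int_b^1m_\zeta$. This function is affine, and by (\ref{eq:hard}) its slope is at least $E_k/4$ for large $N$. Each binomial probability integrates over $\pi\in[0,1]$ to $1/(M+1)$. So its average over uniform $\zeta\in[-1,1]$ is at most $2/((M+1)E_k)$.

Let $\#\mathcal C$ be the number of possible shares in a valid confidence set. Average its coverage probability over $\zeta$, and use (\ref{eq:hard}) to replace the law of $\mathcal D_b$ by its law under $P_0$. This gives
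\[
1-\delta\le o(1)+\frac{4e^{\Gamma t}}{NE_k}\,\E_0[\#\mathcal C].
\]
The result follows from $E_k\ge\rho^{-k}$.
\end{proof}

\subsection{Proofs for Section \ref{sec:gamma}}\label{app:gamma}

\begin{proof}[Proof of Proposition \ref{prop:free}]
(i) Laplace transforms are analytic for $t>0$, and $c_P'>0$. So (\ref{eq:H}) shows that $H(u):=\int_0^um_P$ is real analytic on $(0,1)$. It is also non-decreasing and $1$-Lipschitz. Apply the Dvoretzky--Kiefer--Wolfowitz inequality to $U_i$ and to $U_i+2(1-Z_i)$. With probability tending to one,
\[
\max_j|A_x(j)/N-H(j/N)|\le N^{-1/3}.
\]

Fix $b\in[p,1)$. For an integer $L\ge1$, let $\mathcal A_L$ be the set of smooth functions on $[p/2,b]$ with $|f^{(i)}|\le L^{i+1}i!$ for all $i\ge0$. These sets are nested and compact in the uniform norm. Their members are analytic, and some $\mathcal A_{L_0}$ contains $H$.

Take the least $L$ for which some $f\in\mathcal A_L$ is within $N^{-1/3}$ of $A_x(j)/N$ at all $j/N\in[p/2,p]$. Let $\hat H(b)$ be the smallest value of $f(b)$ among such $f$. With probability tending to one, $L\le L_0$. On those events, any limit point of the fitted functions lies in $\mathcal A_{L_0}$ and equals $H$ on $[p/2,p]$, hence on $[p/2,b]$. So $\hat H(b)\to H(b)$ in probability.

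Finally, let $b_i:=1-2^{-i}(1-p)$ for $i\ge0$. Clip each increment $\hat H(b_{i+1})-\hat H(b_i)$ to $[0,b_{i+1}-b_i]$, and add all the clipped increments to $\hat H(p)$. The clipping bounds are summable, so by dominated convergence the sum tends in probability to $H(1)=\E[Z]$.

(ii) Rapidly decreasing weights give any prescribed order a probability arbitrarily close to one. Apply validity once with all outstanding labels equal to zero, and once with all of them equal to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:times}]
Let $\mu_B:=N^{-1}\sum_{i\in B}\delta_{w_i}$, and let $\mu$ be this measure for the whole population. The bound (\ref{eq:bern}) holds as before, with $j$ running up to the number of positive rates. Between consecutive times $t_j$, the count $n_B$ is monotone and its mean increases by at most one. Hence
\[
\sup_s|n_B(s)/N-c_{\mu_B}(s)|\le\min\Big\{1,\frac{\sqrt{2N\ell}+2\ell/3+1}N\Big\}\le\varepsilon.
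\]
So $\mu_B$ is feasible for the program defining $V_t(B)$, and $V_t(B)\le|B|/N$. Define
\[
\omega_t:=\sup\Big\{1-|\nu|\ :\ \sup_{s\le t}|c_\nu(s)-c_\mu(s)|\le2\varepsilon\Big\}.
\]
If $\nu$ is feasible for $V_t(B)$, then $\nu+\mu_{B^c}$ is feasible for $\omega_t$. Thus $V_t(B)\ge|B|/N-\omega_t$. This proves the displayed inequalities of the theorem, and the coverage bounds follow as in Theorem \ref{thm:main}. It remains to bound $1-|\nu|$ for each $\nu$ that is feasible for $\omega_t$.

(i) We may assume that $|\nu|\le1$ and $\varepsilon\le1$. Let $\nu':=\nu+(1-|\nu|)\delta_0$ and
\[
f(z):=\tfrac12\int e^{-wz}\,(\nu'-\mu)(dw).
\]
This function is analytic and bounded by one on the right half-plane, and $|f|\le\varepsilon$ on $[0,t]$. The two-constants theorem \cite{Ran95} gives $|f(rt)|\le\varepsilon^\vartheta$, where $\vartheta$ is the harmonic measure of the slit $[0,t]$, seen from $rt$ in the slit half-plane.

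The map $z\mapsto\sqrt{z^2-t^2}$ sends this domain to the half-plane and the slit to $[-it,it]$. So $\vartheta=\frac2\pi\arcsin\frac1r\ge\frac2{\pi r}$. We conclude that
\[
1-|\nu|\le\int e^{-wrt}\,\nu'(dw)\le\int e^{-wrt}\,\mu(dw)+2\varepsilon^{2/(\pi r)}.
\]

(ii) and (iii) Let $v(w):=1-e^{-wt/(2d)}$. For any $v_1,\dots,v_d\ge v(w_0)$, expand
\[
\Pi(w):=\prod_{i=1}^d\Big(1-\frac{v(w)}{v_i}\Big)^2=\sum_{j=0}^{2d}b_je^{-wjt/(2d)}.
\]
Then $\sum_jb_j=\Pi(0)=1$, and
\[
\sum_j|b_j|\le\big(2/v(w_0)\big)^{2d}\le\Big(2+\frac{4d}{w_0t}\Big)^{2d}.
\]
Since $\Pi\ge0$ everywhere,
\[
|\nu|\ge\int(1-\Pi)\,d\nu=\sum_jb_j\,c_\nu\Big(\frac{jt}{2d}\Big)\ge1-\int\Pi\,d\mu-2\varepsilon\sum_j|b_j|.
\]

For (ii), place the $v_i$ at the images under $v$ of the distinct rates, so that $\int\Pi\,d\mu=0$. For (iii), concavity shows that $v$ maps the rates into $[v(w_0),\Gamma v(w_0)]$. Place the $v_i$ at the zeros of $T_d$ transplanted to this interval. Then $\Pi\le E_d^2\le4\rho^{-2d}$ on the support of $\mu$.
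\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Fix $\gamma\in(0,1)$, and take $d=\lfloor(1-\gamma)L_N/4\rfloor$ in Theorem \ref{thm:times}(iii). The second term is $N^{-\gamma/2+o(1)}$. The first is $\exp\{-(1-\gamma)\frac12L_N\log\rho+O(1)\}$, and it dominates. Letting $\gamma\to0$ gives the upper bound.

For the lower bound, use the laws $P_{\pm1}$ in (\ref{eq:hard}). They have the same clock, so $\mathcal D_b$ determines all times and labels observed by time $t$. Their shares differ by $E_k\ge\rho^{-k}$, which is much larger than $N^{-1/3}$. Apply the two-point argument and let $\gamma\to0$.
\end{proof}

\end{document}
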